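# Distribution-Free Quantile Regression over Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Gaussian noise, least squares over a convex class has a risk bound that holds for every design and does not involve the size of the functions. Quantile regression has no such guarantee and can be inconsistent with a single parameter. We show that reweighting the observations restores the Gaussian bound in truncated squared loss, up to one logarithm, for every convex class and every design. The errors need no moments and may depend on the covariates. The weights are learned without the responses: least squares fits to synthetic noise identify a subspace, whose leverage scores are then truncated. For linear models the estimator runs in polynomial time and has error of order $d\log(d/\delta)/n$ with probability $1-\delta$. For $\delta\le 1/d$, no weights that depend only on the covariates do better. As a consequence, the sample complexity of efficient linear regression with Massart noise drops from cubic to nearly linear in the dimension.

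**Keywords:** quantile regression, convex classes, leverage, heavy tails, non-asymptotic error bounds

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) is a standard alternative to least squares when errors are heavy-tailed or heteroscedastic. It asks very little of the noise, since only the distribution near the target quantile matters.

Its theory asks much more of the covariates. For a $d$-dimensional linear model, the usual analysis needs the largest leverage score to be $o(1/d)$ (Belloni et al., 2019). Related results for the Huber loss need a well-spread column space (d'Orsi et al., 2021). For general classes, one typically assumes an equivalence of moments (Chinot et al., 2020) or a uniform bound $B$ on the functions, and in the latter case the error bound grows polynomially in $B$ (Steinwart and Christmann, 2011; Feng et al., 2024). Madrid Padilla and Chatterjee (2022) avoid boundedness through a complexity localized in a Huber-type loss. They evaluate it for total variation classes, but in general it can far exceed its Gaussian counterpart.

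Gaussian least squares needs none of these conditions. This raises the following question.

> Is there a tractable quantile estimator that matches the Gaussian least squares bound for every design and every convex class, with no moment condition on the errors?

To our knowledge, this has been open even for linear classes. Regression depth (Rousseeuw and Hubert, 1999), $\rho$-estimation (Baraud et al., 2017), and the distribution-free mean regression of Mourtada et al. (2021) are not known to be efficiently computable. Two efficient methods come closest.

- Diakonikolas et al. (2021) combine a radial isotropic transformation with $\ell_1$ regression. They need most responses to be exactly noiseless and use $\widetilde{\mathcal O}(d^3)$ observations.
- Chen et al. (2021) handle arbitrary designs and randomly located outliers by spectral reweighting. Their bounds are for the untruncated squared loss, but they need noise moments and depend polynomially on a norm bound.

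In this paper, we answer the question affirmatively, up to one logarithmic factor, with a weighted quantile loss. Downweighting leverage points is classical (Krasker and Welsch, 1982; Giloni et al., 2006), and Feng et al. (2024) place truncated weights, learned from unlabeled data, in the quantile loss to correct covariate shift. The difficulty here is to find weights that work for all designs, and to define leverage for a class with no linear structure.

Our contributions are as follows.

(i) For every convex class and design, we obtain an error of order $(D+1)\log(n/\delta)/(\kappa^2n)$. Here $D$ is the degrees of freedom of Gaussian least squares and $\kappa$ bounds the error density from below near the quantile. The result allows misspecification and contamination, and has a random design version.

(ii) For linear classes, the method runs in polynomial time and the logarithm improves to $\log(d/\delta)$. For $\delta\le1/d$ we prove a matching lower bound for all covariate-based weights. We also show that an additive confidence term is NP-hard to achieve.

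(iii) The main technical step uses Pisier's $K$-convexity inequality to split any convex class into a subspace of dimension $\mathcal O(D+1)$ and a remainder of small Gaussian width. Only the subspace needs reweighting, and it can be learned from pure noise.

### 1.1 Outlines

Section 2 describes the model and the Gaussian benchmark. Section 3 constructs the estimator, and Section 4 states the upper and lower bounds. Section 5 gives examples and Section 6 concludes. The proofs are in the Appendix.

### 1.2 Notations

The letters $c,C$ denote positive universal constants, and $x\lesssim y$ means $x\le Cy$. We write $|\cdot|$ for the Euclidean norm or the cardinality. Throughout, $g\sim N(0,I_n)$, $\sigma$ is a vector of independent random signs, and $\delta\in(0,1/2]$. For $T\subseteq\mathbb R^n$, let
$$\omega(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle,\qquad \operatorname{rad}(T)=\sup_{t\in T}|t|.$$
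For a subspace $V$, $P_V$ is the orthogonal projection and $h_i(V)=(P_V)_{ii}$ is the $i$-th leverage score. For weights $w$, we put $W=\operatorname{diag}(w)$. Suprema are assumed measurable.

## 2. Preliminaries

### 2.1 Quantile Regression over a Convex Class

Let $x_1,\dots,x_n$ be arbitrary fixed points. Let $Y_1,\dots,Y_n$ be independent, where $Y_i$ has $\tau$-th quantile $f_0(x_i)$. The quantile loss is $\rho_\tau(t)=t(\tau-\mathbf I\{t<0\})$.

We estimate $f_0$ within a convex class $\mathcal F$, which need not be bounded or contain $f_0$. A function is identified with its vector of values $f_i=f(x_i)$. For a scale $a>0$, specified in Assumption 1, the error is
$$\mathcal L_n(f)=\frac1n\sum_{i=1}^n\min\{(f_i-f_{0,i})^2,a^2\}.$$
Some truncation is necessary. If a coefficient affects only one response, and that response may have arbitrarily heavy tails, no estimator has a uniform bound on its untruncated error.

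### 2.2 The Gaussian Benchmark

Let $K\subseteq\mathbb R^n$ be the closure of $\{f-f':f,f'\in\mathcal F\}$. This set is convex and symmetric. Fix a noise level $1/\kappa$, and let $p(g)$ be the Euclidean projection of $g$ onto $\kappa K$, that is, the least squares fit to pure noise. Its degrees of freedom (Efron, 2004) is
$$D=\mathbb E\langle g,p(g)\rangle .$$
Since $0\in K$, we have $|p(g)|^2\le\langle g,p(g)\rangle$. Hence
$$D\le\mathbb E\sup_{z\in\kappa K}\{2\langle g,z\rangle-|z|^2\}\le2D. \tag{1}$$
The middle term is the offset complexity (Liang et al., 2015). For $f_0\in\mathcal F$ and $N(0,\kappa^{-2})$ errors, it gives the standard bound $2D/(\kappa^2n)$ on the mean squared error of least squares. This is our benchmark. For a $d$-dimensional linear class, $D\le d$.

## 3. Method

### 3.1 Reweighted Estimator

Given $w\in[0,1]^n$, let $\widehat f_w\in\mathcal F$ minimize
$$\sum_{i=1}^nw_i\,\rho_\tau(Y_i-f(x_i)) \tag{2}$$
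to within an additive $1/\kappa$. This is a convex program. The choice $w\equiv1$ gives ordinary quantile regression.

### 3.2 Weights for a Subspace

The following lemma makes all leverage scores small while changing few weights. The existence of such weights is due to Cohen et al. (2015). We prove a version with a bound on the running time.

**Lemma 1.** *Let $V\subseteq\mathbb R^n$ be a subspace and $N\ge1$ an integer. There is $w\in[0,1]^n$ with*
$$\max_ih_i(WV)\le4/N,\qquad|\{i:w_i<1\}|\le N\dim V.$$
*It can be computed in polynomial time from a rational basis of $V$.*

### 3.3 Pre-training the Subspace

For a linear class, we take $V$ to be the column space of the design. For a general class, we take the directions along which least squares absorbs most of the noise. The constant $c_0$ below is fixed by Lemma 2.

**Algorithm 1** Quantile regression with pre-trained leverage weights

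1. **Input:** the data, the class $\mathcal F$, and $\kappa,a,\delta$. Put $\gamma=\kappa a$.
2. **Learn a subspace.** Draw $m=\lceil Cn^2/\delta\rceil$ independent standard Gaussian vectors $g_j$ and form
$$\widehat A=\frac1m\sum_{j=1}^m\{g_j-p(g_j)\}g_j^\top .$$
Let $V$ be the span of the left singular vectors of $\widehat A$ with singular value below $1/2$. For a linear class, use the column space instead.
3. **Compute the weights.** With $k=\max\{1,\dim V\}$, apply Lemma 1 with $N=\lceil4\log(2k/\delta)/(c_0\gamma^2)\rceil$.
4. **Return** $\widehat f=\widehat f_w$ from (2).

Only the last step uses the responses. For a linear class it is a linear program, and the whole algorithm is polynomial in the input length. For a general class, we assume exact arithmetic and solvers for the $m+1$ convex programs.

## 4. Theoretical Analysis

We make two assumptions. Neither restricts the design.

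**Assumption 1.** *For every $i$ and $0<t\le a$,*
$$\mathbb P(Y_i\le f_{0,i}+t)\ge\tau+\kappa t,\qquad\mathbb P(Y_i\le f_{0,i}-t)\le\tau-\kappa t.$$

This is the usual local growth condition (Madrid Padilla and Chatterjee, 2022). It holds if each response has density at least $\kappa$ within distance $a$ of its quantile. It implies $\gamma=\kappa a\le1/2$.

**Assumption 2.** *Indicators $I_i\sim\mathrm{Bernoulli}(\eta)$, with $\eta\le\gamma/8$, are drawn independently of each other, the data and the weights. An adversary who sees all of these may replace each response with $I_i=1$ before (2) is solved.*

The case $\eta=0$ is the uncontaminated model.

To measure misspecification, let $H(t)=\int_0^{|t|}\min\{s,a\}\,ds$ be the Huber function, and put $\mathbf H(u)=\sum_iH(u_i)$. By the identity of Knight (1998) and Assumption 1,
$$R_i(t):=\mathbb E[\rho_\tau(Y_i-f_{0,i}-t)-\rho_\tau(Y_i-f_{0,i})]=\int_0^t\{\mathbb P(Y_i\le f_{0,i}+s)-\tau\}\,ds\ge\kappa H(t). \tag{3}$$
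The approximation error is
$$\Delta=\inf_{f\in\mathcal F}\frac1n\sum_iR_i(f_i-f_{0,i}).$$
It vanishes when $f_0\in\mathcal F$. If the error densities are at most $\bar\kappa$, then $\Delta\le\bar\kappa\inf_f|f-f_0|^2/(2n)$.

### 4.1 Theoretical Analysis for the Unweighted Estimator

A polynomial dependence on the size of the functions cannot be avoided by ordinary quantile regression.

**Proposition 1.** *Let $\tau=1/2$, $a=1$ and $\kappa=1/4$. For every integer $1\le B\le n$, there are a design, a convex class bounded by $B$ with $D\le1$ and $f_0\in\mathcal F$, and i.i.d. errors satisfying Assumption 1, such that the unweighted minimizer has $\mathcal L_n\ge B/n$ with probability at least $1/4$.*

With $B=n$, the error is constant while the benchmark is of order $1/n$.

### 4.2 Theoretical Analysis for the Reweighted Estimator

Fix a subspace $V$. Put $k=\max\{1,\dim V\}$ and $K_V=P_{V^\perp}K$, and define
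$$\mathcal C(V)=\frac{k+\log(2/\delta)}{\kappa}+\omega(K_V)+\sqrt{\log(2/\delta)}\,\operatorname{rad}(K_V).$$
We consider fixed weights $w\in[0,1]^n$ satisfying
$$\max_ih_i(WV)\le\frac{c_0\gamma^2}{\log(2k/\delta)}. \tag{4}$$
The next lemma controls the statistical error.

**Lemma 2.** *There is a universal $c_0>0$ with the following property. Suppose (4) holds, and let $\ell_1,\dots,\ell_n$ be independent random 2-Lipschitz functions with $\ell_i(0)=0$. For each $r>0$, with probability at least $1-\delta$,*
$$\sup_{u\in WK,\ \mathbf H(u)\le r}\ \sum_i\{\mathbb E\ell_i(u_i)-\ell_i(u_i)\}\le\frac{\kappa r}4+C\,\mathcal C(V).$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 and condition (4) hold. With probability at least $1-\delta$,*
$$\mathcal L_n(\widehat f_w)\lesssim\frac{a^2|\{i:w_i<1\}|}{n}+\frac{\mathcal C(V)}{\kappa n}+\frac{\eta^2}{\kappa^2}+\frac\Delta\kappa .$$

The first term is the price of the downweighted points. For a linear class, $K=V$ and $K_V=\{0\}$, so Lemma 1 gives the following result.

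**Corollary 3.** *Let $\mathcal F=\{x\mapsto\langle x,\theta\rangle:\theta\in\mathbb R^d\}$. Under Assumptions 1 and 2, for every design, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\mathcal L_n(\widehat f)\lesssim\frac{d\log(2d/\delta)}{\kappa^2n}+\frac{\eta^2}{\kappa^2}+\frac\Delta\kappa .$$

Theorem 2 also applies with $w\equiv1$. Thus ordinary linear quantile regression has statistical error of order $\{d+\log(2/\delta)\}/(\kappa^2n)$ in $\mathcal L_n$ whenever the design itself satisfies (4). For fixed $\gamma$ and $\delta$, this allows leverage of order $1/\log d$, rather than $o(1/d)$.

### 4.3 Theoretical Analysis for the Pre-trained Estimator

We first show that Step 2 finds a good subspace for every convex class.

**Theorem 4.** *With probability at least $1-\delta$, the subspace in Algorithm 1 satisfies*
$$\dim V\le8(D+1),\qquad\omega(K_V)\lesssim\frac{(D+1)\log(2n)}\kappa,\qquad\operatorname{rad}(K_V)\lesssim\frac{D+1}\kappa .$$

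Splittings of this kind are familiar in the local theory of Banach spaces (Pisier, 1989). The point here is that $D$ is a local quantity, yet it controls the global width of $K_V$, however large $K$ is. Combining Theorems 2 and 4 gives our main result.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold. For every convex class and every design, Algorithm 1 satisfies, with probability at least $1-2\delta$,*
$$\mathcal L_n(\widehat f)\lesssim\frac{(D+1)\log(2n/\delta)}{\kappa^2n}+\frac{\eta^2}{\kappa^2}+\frac\Delta\kappa .$$

The constant is universal. In particular, the factor $B$ of Proposition 1 has disappeared. The same rate holds at a new covariate.

**Theorem 6.** *Let $(X_i,Y_i)$ be i.i.d. with an arbitrary covariate law, and let $f_0\in\mathcal F$. Suppose that Assumptions 1 and 2 hold conditionally on the covariates, and that $D\le\bar D$ with probability at least $1-\delta$. With probability at least $1-11\delta$,*
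$$\mathbb E_X\min\{(\widehat f(X)-f_0(X))^2,a^2\}\lesssim\frac{(\bar D+1)\log(2n/\delta)}{\kappa^2n}+\frac{\eta^2}{\kappa^2}.$$

### 4.4 Lower Bounds

In Corollary 3, the confidence term multiplies the dimension. No choice of weights based on the covariates avoids this. Both results below concern well-specified linear classes with $\tau=1/2$ and $\eta=0$.

**Theorem 7.** *Let $n\ge2d$, $\gamma\le1/4$ and $\delta\le1/256$. There is a design with the following property. For all weights $w\ge0$ that do not vanish on every nonzero row, there are responses satisfying Assumption 1 such that, with probability at least $\delta$, every exact minimizer of (2) has*
$$\mathcal L_n\ge c\min\Big\{a^2,\frac{d\log(1/\delta)}{\kappa^2n}\Big\}.$$

This matches Corollary 3 whenever $\delta\le1/d$. Other efficient estimators of $\theta$ cannot make the confidence term additive either.

**Theorem 8.** *Let $a=1$ and $\kappa=1/4$, and fix $C_1\ge1$. Suppose that a randomized algorithm runs in time polynomial in the input length and $\log(1/\delta)$. Suppose that, for every design and under Assumption 1, it returns $\widehat\theta$ with*
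$$\mathcal L_n\le C_1\frac{d^{C_1}+\log(1/\delta)}n$$
*with probability at least $1-\delta$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

## 5. Examples

### 5.1 Linear Regression with Massart Noise

In this model $Y_i=\langle x_i,\theta_0\rangle$, and the adversary of Assumption 2 acts at any rate $\eta<1/2$.

**Corollary 9.** *Run Algorithm 1 with $\tau=1/2$, $a=1$ and $\kappa=1/2-\eta$, solving (2) exactly. With probability at least $1-\delta$, $\langle x_i,\widehat\theta\rangle=\langle x_i,\theta_0\rangle$ for all but $Cd\log(2d/\delta)/(1-2\eta)^2$ indices. If every $d$ covariate vectors are linearly independent, then $\widehat\theta=\theta_0$ on this event once*
$$n\ge\frac{Cd\log(2d/\delta)}{(1-2\eta)^2}.$$

The polynomial-time algorithm of Diakonikolas et al. (2021) uses $\widetilde{\mathcal O}(d^3/(1-2\eta)^2)$ observations. At least $d$ are needed even without noise.

### 5.2 Oblivious Outliers

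Suppose that the errors of a linear model are independent and symmetric, and each lies in $[-1,1]$ with probability at least $\alpha$. Add independent uniform variables on $[-2,2]$ to the responses. Assumption 1 then holds with $\tau=1/2$, $a=1$ and $\kappa=\alpha/4$, so
$$\mathcal L_n(\widehat f)\lesssim \frac{d\log(2d/\delta)}{\alpha^2n}.$$
Up to the logarithm, this is the rate of d'Orsi et al. (2021). It holds for every design, in the truncated loss.

### 5.3 Kernel Quantile Regression

Let $\mathcal F$ be the ball of radius $R$ in a reproducing kernel Hilbert space with Gram matrix $G$. Then $\kappa K=\{G^{1/2}\beta:|\beta|\le2\kappa R\}$. Adding $\lambda(4\kappa^2R^2-|\beta|^2)\ge0$ inside (1) and maximizing over all $\beta$ gives
$$D\le4\lambda\kappa^2R^2+\operatorname{tr}\{G(G+\lambda I)^{-1}\}.$$
For $f_0\in\mathcal F$ and $\eta=0$, Theorem 5 yields
$$\mathcal L_n(\widehat f)\lesssim\frac{\log(2n/\delta)}n\inf_{\lambda>0}\Big[\lambda R^2+\frac{1+\operatorname{tr}\{G(G+\lambda I)^{-1}\}}{\kappa^2}\Big].$$
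Up to the logarithm, this is the kernel ridge regression bound, including its dependence on the noise level. Neither the kernel nor the response has to be bounded.

## 6. Conclusion and Discussion

Weights computed from the covariates alone give quantile regression the Gaussian least squares bound, up to one logarithm, for every convex class and design.

Several questions remain open. At constant confidence, we do not know whether an efficient estimator can remove the factor $\log d$ from Corollary 3. The algorithm needs valid values of $\kappa$ and $a$, although for linear classes the weights depend only on their product. Finally, $D$ is a worst-case complexity over $f_0$, so our bounds do not adapt to local structure such as sparsity.

## Appendix A. Proof of the Main Results

Section A.1 constructs the weights. Section A.2 treats the reweighted estimator, Section A.3 the pre-trained subspace, and Section A.4 random designs. Section A.5 proves the negative results.

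### A.1 Proof of Lemma 1

Let $v_1,\dots,v_n$ be the rows of a basis matrix of $V$. We use the base packing theorem (Edmonds, 1965; Schrijver, 2003, Chapter 42). For an index set $E$, either its rows contain $N$ disjoint bases of their span, or some $T\subseteq E$ satisfies
$$|T|<N\{\operatorname{rank}(E)-\operatorname{rank}(E\setminus T)\}.$$
One of the two can be found in polynomial time.

Start with all indices. While the second case occurs, give $T$ weight zero and delete it. If the final rank is $q$, at most $N(\dim V-q)$ rows have been deleted. Give the remaining rows weight one. If $q=0$, we are done. Otherwise, keep $q$ independent columns of the remaining matrix, so that
$$G=\sum_iw_i^2v_iv_i^\top\ \text{ is invertible},\qquad h_i=w_i^2v_i^\top G^{-1}v_i .$$

While some $h_i>4/N$, halve $w_i$. The new score of row $i$ is $(h_i/4)/(1-3h_i/4)>1/N$, and no other score decreases. Hence every row that has ever been halved has score above $1/N$. The scores sum to $q$, so at most $Nq$ rows are halved. In total, at most $N\dim V$ weights are changed.

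It remains to bound the number of steps. Each step multiplies $\det G$ by $1-3h_i/4\le e^{-3/N}$. After $t$ steps, one of the $N$ disjoint bases has received at most $t/N$ halvings. Let $b>0$ be the smallest squared determinant among these bases, and let $G_0$ be the initial matrix. The Cauchy–Binet formula gives
$$b\,4^{-t/N}\le\det G\le e^{-3t/N}\det G_0 .$$
Thus $t\le N\log(\det G_0/b)$. Since $N\le n$ when $q\ge1$, this is polynomial in the input length. ∎

### A.2 Proofs for the Reweighted Estimator

We use the following elementary properties of $H$:
$$H(\lambda t)\le\lambda H(t)\ \ (0\le\lambda\le1),\qquad H(s+t)\le2H(s)+2H(t),$$
$$\min\{t^2,a^2\}\le2H(t),\qquad s|t|\le H(t)+s^2/2\ \ (0\le s\le a). \tag{5}$$

**Proof of Lemma 2.** Let $T=\{u\in WK:\mathbf H(u)\le r\}$, which is bounded and symmetric. Put $\Pi=P_{WV}$ and $L=\log(2/\delta)$, and let $h$ be the right side of (4).

*Radius.* For $u\in T$, let $u'$ be its coordinatewise clipping to $[-a,a]$, and let $u''=u-u'$. Then $\mathbf H(u)=|u'|^2/2+a\|u''\|_1$, so
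$$|u'|\le\sqrt{2r},\qquad\|u''\|_1\le r/a.$$
Each column of $\Pi$ has norm at most $\sqrt h$. Also, if $u=Wz$, then $(I-\Pi)u=(I-\Pi)WP_{V^\perp}z$, and $(I-\Pi)W$ is a contraction. Therefore
$$\operatorname{rad}(T)\le\sqrt{2r}+\frac{r\sqrt h}{a}+\operatorname{rad}(K_V). \tag{6}$$
The Sudakov–Fernique inequality likewise gives $\omega((I-\Pi)T)\le\omega(K_V)$.

*Width.* Let $\xi=\Pi g$. Its coordinates have variances $h_i\le h$, with $\sum_ih_i\le k$. Let $\bar\xi$ be $\xi$ clipped at $t=\sqrt{2h\log(2k)}$. The Gaussian tail bound gives
$$\mathbb E|\xi-\bar\xi|^2\le\sum_{i:h_i>0}\int_0^\infty2s\,e^{-(t+s)^2/(2h_i)}\,ds\le\sum_i2h_ie^{-t^2/(2h)}\le1.$$
For $u\in T$,
$$\langle\xi,u\rangle=\langle\bar\xi,u'\rangle+\langle\bar\xi,u''\rangle+\langle\xi-\bar\xi,u\rangle\le|\xi|\sqrt{2r}+\frac{tr}a+|\xi-\bar\xi|\operatorname{rad}(T).$$
It follows that
$$\omega(T)\le\sqrt{2kr}+\frac ra\sqrt{2h\log(2k)}+\operatorname{rad}(T)+\omega(K_V). \tag{7}$$

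*Deviation.* Let $Z\ge0$ be the supremum in the lemma. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for $q\ge1$,
$$\|Z\|_{L_q}\le8\Big\|\sup_{u\in T}\langle\sigma,u\rangle\Big\|_{L_q}.$$
By Jensen's inequality, $\sigma$ may be replaced by $\sqrt{\pi/2}\,g$. Gaussian concentration then gives $\|Z\|_{L_q}\lesssim\omega(T)+\sqrt q\operatorname{rad}(T)$.

Take $q=L$ and apply Markov's inequality, (6) and (7). With probability at least $1-\delta$,
$$Z\le C\Big\{\sqrt{r(k+L)}+\frac ra\sqrt{h\log(2k/\delta)}+\omega(K_V)+\sqrt L\operatorname{rad}(K_V)\Big\}.$$
The first term contributes at most $\kappa r/8+2C^2(k+L)/\kappa$. The second contributes $C\sqrt{c_0}\,\kappa r$, which is at most $\kappa r/8$ for small $c_0$. ∎

**Proof of Theorem 2.** Choose $f^*\in\mathcal F$ such that $b=f^*-f_0$ satisfies
$$\sum_iR_i(b_i)\le\Lambda:=n\Delta+1/\kappa .$$
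Using the uncorrupted responses, define
$$\ell_i(t)=\rho_\tau\big(w_i(Y_i-f_i^*)-t\big)-\rho_\tau\big(w_i(Y_i-f_i^*)\big)-I_i|t|.$$
These functions meet the conditions of Lemma 2.

Let $J$ be the objective (2) on the observed responses. Every function $t\mapsto\rho_\tau(y-t)$ has slopes in $[-\tau,1-\tau]$, so changing $y$ changes its increment from $0$ to $t$ by at most $|t|$. Hence, for $f\in\mathcal F$ and $u=W(f-f^*)$,
$$J(f)-J(f^*)\ge\sum_i\ell_i(u_i). \tag{8}$$

By (3) and (5), with $s=8\eta/\kappa\le a$,
$$\begin{aligned}\mathbb E\ell_i(u_i)&=w_iR_i(f_i-f_{0,i})-w_iR_i(b_i)-\eta|u_i|\\&\ge\kappa H(u_i+w_ib_i)-R_i(b_i)-\frac\kappa8H(u_i)-\frac{4\eta^2}\kappa\\&\ge\frac{3\kappa}8H(u_i)-2R_i(b_i)-\frac{4\eta^2}\kappa.\end{aligned} \tag{9}$$

With $C$ from Lemma 2, set
$$r=\frac{16}\kappa\Big\{C\,\mathcal C(V)+2\Lambda+\frac{4n\eta^2+1}\kappa\Big\},$$
and work on the event of that lemma. Let $\widehat u=W(\widehat f_w-f^*)$, and suppose that $\mathbf H(\widehat u)>r$. Then some $f$ on the segment from $f^*$ to $\widehat f_w$ has $\mathbf H(u)=r$. By convexity, $J(f)-J(f^*)\le1/\kappa$. On the other hand, (8), (9) and Lemma 2 give
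$$J(f)-J(f^*)\ge\frac{\kappa r}8-C\,\mathcal C(V)-2\Lambda-\frac{4n\eta^2}\kappa>\frac1\kappa .$$
This contradiction shows that $\mathbf H(\widehat u)\le r$.

When $w_i=1$, (5) bounds the truncated error at $x_i$ by $4H(\widehat u_i)+4H(b_i)$. Every other point contributes at most $a^2$. Therefore
$$n\mathcal L_n(\widehat f_w)\le a^2|\{i:w_i<1\}|+4r+4\Lambda/\kappa .$$
This is the stated bound, since $\mathcal C(V)\ge1/\kappa$. ∎

**Proof of Corollary 9.** Let $f^*=\langle\cdot,\theta_0\rangle$ and $\ell_i(t)=(1-2I_i)|t|/2$. Then (8) holds, and $\mathbb E\ell_i(t)=\kappa|t|\ge\kappa H(t)$.

Apply Lemma 2 with $K=V$ and a fixed $r$ large enough that its bound is below $\kappa r$. On the resulting event, $\sum_i\ell_i(u_i)>0$ for every $u\in WV$ with $\mathbf H(u)=r$. By homogeneity, this holds for every nonzero $u\in WV$.

Hence $W(\widehat f-f^*)=0$, and the fit is exact at all but $Nd$ points. If every $d$ rows are independent and $n\ge(N+1)d$, this determines $\theta_0$. ∎

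### A.3 Proofs for the Pre-trained Estimator

We use the $K$-convexity inequality (Pisier, 1989, Theorem 2.5). If $e$ maps $\mathbb R^n$ to a normed space of dimension at most $n$, and $Ay=\mathbb E[e(g)\langle g,y\rangle]$ is its linear part, then
$$(\mathbb E\|Ag\|^2)^{1/2}\le C\log(2n)\,(\mathbb E\|e(g)\|^2)^{1/2}. \tag{10}$$
The inequality extends to seminorms by passing to a quotient.

**Proof of Theorem 4.** For a linear class, $\dim V=D$ and $K_V=\{0\}$, so there is nothing to prove. In general, define
$$\|y\|_*=\sup_{z\in\kappa K}\langle y,z\rangle,$$
which is a seminorm on the subspace where it is finite. Put $e(g)=g-p(g)$ and $A=\mathbb E[e(g)g^\top]$. For a matrix $M$, let $\mathcal N(M)=(\mathbb E\|Mg\|_*^2)^{1/2}$. Since $\mathbb E\langle z,Mg\rangle^2=|M^\top z|^2$,
$$\sup_{z\in\kappa K}|M^\top z|\le\mathcal N(M). \tag{11}$$

*Step 1: the residual is small in the dual norm.* Optimality of the projection gives $\|e(g)\|_*=\langle e(g),p(g)\rangle$. Thus
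$$\varphi(g):=\sup_{z\in\kappa K}\{\langle g,z\rangle-|z|^2/2\}=\|e(g)\|_*+|p(g)|^2/2 .$$
We have $\nabla\varphi=p$ and $|p|^2\le2\varphi$, so $\sqrt\varphi$ is 1-Lipschitz. By (1), $\mathbb E\varphi\le D$. Gaussian concentration for $\sqrt\varphi$ now gives
$$(\mathbb E\|e(g)\|_*^4)^{1/4}\lesssim D+1. \tag{12}$$

*Step 2: so is its linear part.* By (10) and (12),
$$\mathcal N(A)\lesssim(D+1)\log(2n).$$
The coordinates of $g$ are orthonormal in $L_2$. Apply Bessel's inequality to $\langle z,e(g)\rangle$ for $z\in\kappa K$, and to each coordinate of $p(g)$. This gives
$$\sup_{z\in\kappa K}|A^\top z|\lesssim D+1,\qquad\|I-A\|_F^2\le\mathbb E|p(g)|^2\le D .$$

*Step 3: sampling error.* Since $|e(g)|\le|g|$, we have $\mathbb E\|\widehat A-A\|_F^2\le3n^2/m$. By John's theorem, $\|\cdot\|_*$ is within a factor $\sqrt n$ of a Hilbertian seminorm. Computing the variance in that seminorm and using (12),
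$$\mathbb E\,\mathcal N(\widehat A-A)^2\le\frac nm\,\mathbb E\big[\|e(g)\|_*^2|g|^2\big]\lesssim\frac{n^2(D+1)^2}m .$$
By Markov's inequality, with probability at least $1-\delta$, both $\|\widehat A-A\|_F\le1$ and $\mathcal N(\widehat A-A)\le D+1$. On this event, Step 2 and (11) give
$$\|I-\widehat A\|_F^2\le2(D+1),\qquad\mathcal N(\widehat A)\lesssim(D+1)\log(2n),\qquad\sup_{z\in\kappa K}|\widehat A^\top z|\lesssim D+1.$$

*Step 4: the subspace.* Every unit vector $v\in V$ has $|\widehat A^\top v|<1/2$, and so $|(I-\widehat A)^\top v|>1/2$. Summing squares over an orthonormal basis gives $\dim V\le8(D+1)$.

The singular value decomposition gives $P_{V^\perp}=\widehat AS$ with $\|S\|_{\rm op}\le2$. Therefore
$$\kappa\operatorname{rad}(K_V)\le2\sup_{z\in\kappa K}|\widehat A^\top z|\lesssim D+1.$$
Finally, $2g$ has the law of $Sg$ plus an independent centered Gaussian vector. Jensen's inequality yields
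$$\kappa\,\omega(K_V)=\mathbb E\|\widehat ASg\|_*\le2\,\mathcal N(\widehat A)\lesssim(D+1)\log(2n).$$
This completes the proof. ∎

**Proof of Theorem 5.** Condition on synthetic vectors for which Theorem 4 holds. By Lemma 1, the weights satisfy (4), and
$$a^2|\{i:w_i<1\}|\le a^2Nk\lesssim\frac{(D+1)\log(2n/\delta)}{\kappa^2}.$$
Theorem 4 also gives $\mathcal C(V)\lesssim(D+1)\log(2n/\delta)/\kappa$. Now apply Theorem 2. ∎

### A.4 Proof of Theorem 6

Let $\psi(t)=\min\{t^2,a^2\}$, which is $2a$-Lipschitz, and put $\psi_f=\psi(f-f_0)$. Set
$$b=C(\bar D+1)\log(2n/\delta)/\kappa^2,$$
with $C$ large enough that $b\ge8a^2$. We may assume $\bar D+1\le\gamma^2n$, since otherwise the claim is trivial.

Theorem 5 bounds $\mathcal L_n(\widehat f)$ in terms of $\bar D$ outside an event of probability $3\delta$. It therefore suffices to prove
$$\mathbb P\Big(\exists f\in\mathcal F:\ n\,\mathbb E\psi_f(X)>6\sum_i\psi_f(X_i)+b\Big)\le8\delta. \tag{13}$$

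*Symmetrization.* Suppose $f$ satisfies the inequality inside (13), and draw an independent sample $X_i'$. Since $\operatorname{Var}\psi_f\le a^2\mathbb E\psi_f$, Chebyshev's inequality gives $\sum_i\psi_f(X_i')\ge n\mathbb E\psi_f/2$ with probability at least $1/2$. In that case,
$$\sum_i\big[2\{\psi_f(X_i')-\psi_f(X_i)\}-\{\psi_f(X_i')+\psi_f(X_i)\}\big]>b/2 .$$
Swap the two members of each pair at random, and separate the two samples. This bounds the probability in (13) by $4\,\mathbb P(S>b/4)$, where
$$S=\sup_{z\in K}\sum_i(2\sigma_i-1)\psi(z_i).$$
It remains to show that $\mathbb P_\sigma(S>b/4)\le\delta$ for each design with $D\le\bar D$.

*Discretization.* Fix such a design and a subspace $V$ as in Theorem 4. Write $z=v+y$ with $v\in V$ and $y\in K_V$. Put $\beta=a/(2n)$ and
$$M=\big\lceil\{\operatorname{rad}(K_V)+a\}/\beta\big\rceil\lesssim n^2 .$$
Round each $v_i$ down to $\beta\mathbb Z$ and clip it to $[-M\beta,M\beta]$. Call the result $\tilde v$. Then
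$$|\psi(v_i+y_i)-\psi(\tilde v_i+y_i)|\le a^2/n,$$
because both values equal $a^2$ when clipping occurs. The vector $\tilde v$ is determined by the position of $v$ relative to $2nM$ hyperplanes. It therefore takes at most $(2nM+1)^k$ values, and
$$S\le3a^2+\max_{\tilde v}\ \sup_{t\in T_{\tilde v}}\sum_i(2\sigma_i-1)t_i,\qquad T_{\tilde v}=\{(\psi(\tilde v_i+y_i))_i:y\in K_V\}.$$
By the Sudakov–Fernique inequality, $\omega(T_{\tilde v})\le2a\,\omega(K_V)$.

*Concentration.* The inequality of Vitale (1996) states that, for bounded $T$ and $\lambda>0$,
$$\mathbb E\exp\sup_{t\in T}\{\lambda\langle g,t\rangle-\lambda^2|t|^2/2\}\le e^{\lambda\omega(T)}.$$
Write $g_i=\sigma_i|g_i|$ and apply Jensen's inequality to the $|g_i|$. Taking $\lambda=\sqrt{2/\pi}/a^2$ and using $t_i^2\le a^2t_i$, we obtain
$$\mathbb E\exp\Big\{\frac1{\pi a^2}\sup_{t\in T_{\tilde v}}\sum_i(2\sigma_i-1)t_i\Big\}\le e^{2\omega(K_V)/a}.$$
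By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$S\lesssim a\,\omega(K_V)+a^2\{k\log(2n)+\log(2/\delta)\}.$$
Since $a\le1/\kappa$, Theorem 4 gives $S\le b/4$ when the constant in $b$ is large enough. ∎

### A.5 Proofs of the Lower Bounds

**Proof of Proposition 1.** Let $\mathcal F=\{x\mapsto\theta x:|\theta|\le1\}$ and $f_0=0$. Take $x_1=B$, $x_2=\dots=x_B=1$, and all other covariates zero. Each response equals $B$ with probability $1/4$ and is zero otherwise.

When $Y_1=B$, the unique minimizer is $\theta=1$, because $x_1>\sum_{i>1}x_i$. Its error is $B/n$. ∎

**Proof of Theorem 7.** Put
$$t=\Big\lfloor\min\Big\{\frac n{2d},\frac{\log(1/\delta)}{22\gamma^2}\Big\}\Big\rfloor\ge1 .$$
Use the rows $(1,s,\dots,s^{d-1})$ at the $2d$ nodes $s\in\{j,j+\epsilon:1\le j\le d\}$, each repeated $t$ times. All other rows are zero. Let $q_j$ be the polynomial of degree below $d$ with $q_j(l)=\mathbf I\{l=j\}$ for $l=1,\dots,d$. Choose $\epsilon\in(0,1)$ so small that $|q_j(l+\epsilon)-q_j(l)|\le1/(8dt)$ for all $j,l$.

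Given $w$, choose the pair $\{j,j+\epsilon\}$ whose $2t$ rows have the largest total weight. Call these rows $S$, and their total weight $w_S>0$. Let $f_0=0$. For $i\in S$, let $Y_i=M\zeta_i$ with independent $\zeta_i\sim\mathrm{Bernoulli}(1/2-\gamma)$. Let $Y_i=0$ elsewhere. Assumption 1 holds for every $M>0$.

The total weight of the nonzero rows is at most $d\,w_S$. Hence $Mq_j$ has a strictly smaller objective than $0$ on the event
$$E=\Big\{\sum_{i\in S}w_i(2\zeta_i-1)>\frac{w_S}{8t}\Big\}.$$

For fair coins, $E$ has probability at least $1/4$. Indeed, it suffices that the heaviest row, of weight at least $w_S/(2t)$, has $\zeta_i=1$ and that the remaining sum is nonnegative. The likelihood ratio of fair to biased coins has second moment $(1-4\gamma^2)^{-2t}$. By the Cauchy–Schwarz inequality,
$$\mathbb P(E)\ge\frac{(1-4\gamma^2)^{2t}}{16}\ge\frac{e^{-11\gamma^2t}}{16}\ge\delta .$$

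Take $M=1$ first. For each of the finitely many outcomes in $E$, the minimizers form a closed set that excludes $0$. A nonzero polynomial of degree below $d$ is nonzero at $d+1$ or more nodes. By compactness of the unit sphere, every minimizer exceeds a fixed positive number in absolute value at $d+1$ nodes.

Minimizers scale linearly with $M$. For large $M$, they therefore all satisfy $\mathcal L_n\ge a^2(d+1)t/n$ on $E$, which gives the claim. ∎

**Proof of Theorem 8.** Given an integer system $\langle x_i,\theta\rangle=b_i$, let $s$ be the least number of equations whose removal makes it solvable over $\mathbb Q$. Approximating $s$ within any constant factor is NP-hard (Arora et al., 1997). We may assume $s\ge1$, and we try every possible value of $s$ below.

By Cramer's rule, every inconsistent subsystem has an integer certificate $\lambda$ of polynomial bit length, with
$$\sum_i\lambda_ix_i=0,\qquad\Big|\sum_i\lambda_ib_i\Big|\ge1.$$
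Let $Q$ be an integer of polynomial bit length that bounds $\|\lambda\|_1$ for all these certificates. If some $\theta$ satisfies $|\langle x_i,\theta\rangle-Qb_i|<1$ throughout a subsystem, that subsystem is therefore consistent.

Repeat each row $t=\lceil d^{C_1}\rceil$ times. Run the algorithm on the responses $Qb_i$, with $\delta=4^{-ts}/3$.

To analyze this run, let $\theta_0$ be $Q$ times an optimal solution. Consider independent responses that equal $Qb_i$ with probability $1/4$ and $\langle x_i,\theta_0\rangle$ otherwise. They satisfy Assumption 1, and they coincide with our input with probability $4^{-ts}$. The algorithm must therefore meet its error bound on our input with probability at least $2/3$.

When it does, the number of original rows with $|\langle x_i,\widehat\theta-\theta_0\rangle|\ge1$ is at most
$$\frac{C_1(t+ts\log4+\log3)}{t}\le4C_1s .$$
Hence $|\langle x_i,\widehat\theta\rangle-Qb_i|<1$ for all but $(4C_1+1)s$ equations, and these equations form a consistent subsystem. Keeping the best subsystem over all trial values approximates $s$ within a constant factor in randomized polynomial time. ∎
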